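# Small effective spaces and the approximation of Kemeny's rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many linear statistics of a voting profile are needed to approximate Kemeny's rule on $n$ candidates. Profiles have real weights, statistics are exact and computing time is unrestricted. The best ratio attainable from $m$ statistics of the pairwise margins is $1+\Theta(\sqrt{n/m})$ for $2n\ln n\le m\le cn^2$, with $c>0$ a small constant. When uniformly random directions of the Condorcet space are added to the Borda space, the best ratio falls from at least $5/2-o(1)$ to $1+o(1)$ at a sharp threshold of $2n\ln n/\ln\ln n$ directions. For spaces of statistics that treat the candidates symmetrically, linear dimension allows every fixed ratio above 2, and every fixed ratio below 2 requires quadratic dimension.

## 1 Introduction

Ranking aggregation seeks one ranking of $[\![n]\!]=\{1,\dots,n\}$ that represents a profile of votes. Kemeny's rule minimizes the average Kendall's tau distance to the votes. Building on Saari's geometric voting theory [15], Sibony [16] identified the eigenspaces of its *effective space*, the part of a profile on which it depends. Apart from the constants, they are the Borda space $\mathcal B_n$, of dimension $n-1$, and the Condorcet space $\mathcal C_n$, of dimension $\binom{n-1}2$. He also bounded the cost of discarding $\mathcal C_n$, as the Borda count does. This raises a question that does not seem to have been asked: how much of the Condorcet space must be kept to obtain a nearly optimal consensus?

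The known guarantees are as follows. The Borda count has ratio at most 5 [4]. Footrule aggregation has ratio at most 2 and uses about $n^2$ statistics [5, 6]. For ratio $1+\varepsilon$, the best bound we know is $O(\varepsilon^{-2}n\ln n)$ statistics. It underlies the streaming algorithm of Chakrabarti, Ghosh, McGregor and Vorotnikova [2], and it also follows from the Johnson–Lindenstrauss lemma applied to the $n!$ rankings.

Our main contribution is a sharp threshold (theorem 4). Add $m$ uniformly random directions of $\mathcal C_n$ to $\mathcal B_n$, and fix $\delta>0$. With probability tending to 1, the best achievable ratio is

$$1+o(1)\ \text{ if }\ m\ge(2+\delta)\frac{n\ln n}{\ln\ln n},\qquad\text{at least }\ \frac52-o(1)\ \text{ if }\ m\le(2-\delta)\frac{n\ln n}{\ln\ln n}.$$

So $o(n\ln n)$ statistics suffice for an asymptotically optimal consensus on all profiles at once. The second half of this statement concerns random directions only. For $2n\ln n\le m\le cn^2$, we prove that random directions are optimal among all pairwise statistics, up to a constant factor in the excess ratio (theorem 3). Theorem 1 shows that these gains require an asymmetric treatment of the candidates. We count exact real statistics, not bits, and our near-optimal rule is not claimed to run in polynomial time.

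## 2 Notations and general results

A ranking $\sigma\in\mathfrak S_n$ puts candidate $i$ in position $\sigma(i)$. A *profile* is a probability distribution $p$ on $\mathfrak S_n$, with arbitrary real weights, seen as an element of the Euclidean space $L(\mathfrak S_n)$ of real functions on $\mathfrak S_n$. With $d$ the Kendall's tau distance, let $\mathcal R_p(\sigma)=\sum_\pi p(\pi)d(\sigma,\pi)$ and $\mathcal R_p^*=\min_\sigma\mathcal R_p(\sigma)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Definition 1.** For a subspace $W\subset L(\mathfrak S_n)$, let $\alpha(W)$ be the infimum of the $\alpha$ with the following property. Some map $F$ from profiles to rankings depends only on the orthogonal projection of $p$ on $W$ and satisfies $\mathcal R_p(F(p))\le\alpha\mathcal R_p^*$ for all $p$.

Let $E$ be the set of pairs $i<j$. We identify $\mathbb R^E$ with the skew-symmetric matrices and denote its Euclidean norm by $\|\cdot\|$. Put $K_{i,j}(\sigma)=\operatorname{sign}(\sigma(j)-\sigma(i))$. The *margins* of $p$ are $M(p)=\sum_\pi p(\pi)K(\pi)\in\mathbb R^E$, and

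$$\|K(\sigma)-K(\pi)\|^2=4d(\sigma,\pi),\qquad 2\mathcal R_p(\sigma)=\tbinom n2-\langle M(p),K(\sigma)\rangle.\tag{1}$$

Let $\mathcal Z\subset\mathbb R^E$ be the space of *circulations*, the matrices with zero row sums. By [16, section 3], the map $a\mapsto\sum_{i<j}a_{ij}K_{i,j}$ is a bijection onto $\mathcal K_n=\mathcal B_n\oplus\mathcal C_n$. It sends $\mathcal Z^\perp$ onto $\mathcal B_n$, and it is a multiple of an isometry from $\mathcal Z$ onto $\mathcal C_n$.

Let $W_m$ be the sum of $\mathcal B_n$ and a uniformly random $m$-dimensional subspace of $\mathcal C_n$. We realize this subspace by projecting on $\mathcal Z$ the rows of an $m\times|E|$ standard Gaussian matrix $A$. Two profiles then have the same projection on $W_m$ exactly when

$$M(p)-M(q)\in\mathcal Z\cap\ker A.\tag{2}$$

The set $\mathcal P$ of all margins is a symmetric polytope, with support function $\psi(f)=\max_\pi\langle f,K(\pi)\rangle$. Our lower bounds use the following standard way of producing profiles (compare [1]). A matrix indexed by $I\times J$, with $I,J$ disjoint, is extended by skew-symmetry and by zeros.

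**Lemma 1.** *The polytope $\mathcal P$ contains $xy^\top/4$ for all $x\in[-1,1]^I$ and $y\in[-1,1]^J$. It also contains every $I\times J$ matrix whose rows have norm at most $1/7$.*

*Proof.* Let $S\subset I$ and $T\subset J$. Rank $S$ just before $T$, put the other candidates all first or all last with equal probability, and shuffle each of the three sets uniformly. The margins are $\mathbb 1_S\mathbb 1_T^\top$. For sign vectors, $xy^\top$ is a signed sum of four such matrices, and the first claim follows by convexity.

Let $f_i$ be the rows of the $I\times J$ part of $f$. With random signs $y$, the first claim and Khintchine's inequality give $\psi(f)\ge\frac14\sum_i\mathbb E|\langle f_i,y\rangle|\ge\frac1{4\sqrt3}\sum_i\|f_i\|$. The second claim follows by separation. □

We freely use Gaussian concentration, the inequalities of Dudley and Sudakov, symmetrization and contraction [18]. The Gaussian width of a set $T$ is $\mathbb E\sup_{v\in T}\langle g,v\rangle$, with $g$ standard Gaussian.

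## 3 Neutral effective spaces

Call $W$ *neutral* if it is invariant under every relabelling $f\mapsto f(\,\cdot\,\tau)$ of the candidates. The spaces $\mathcal B_n$ and $\mathcal K_n$ are neutral.

**Theorem 1.** *(a) For $0<\varepsilon\le1$, some neutral $W$ of dimension $O(n/\varepsilon)$ has $\alpha(W)\le2+\varepsilon$.*

*(b) For $n\ge9$, every neutral $W$ of dimension less than $n(n-3)/2$ has $\alpha(W)\ge2-4/n$.*

*Proof.* (a) Kahane [9] (see also [8]) constructed $w:\mathbb R\to\mathbb R^k$, with $k=O(1/\varepsilon)$, such that
$$|x-y|\le\|w(x)-w(y)\|^2\le(1+\varepsilon/2)|x-y|.$$
Diaconis and Graham [5] proved $d(\sigma,\pi)\le\sum_i|\sigma(i)-\pi(i)|\le2d(\sigma,\pi)$. Hence $\sum_i\|w(\sigma(i))-w(\pi(i))\|^2$ lies between $d(\sigma,\pi)$ and $(2+\varepsilon)d(\sigma,\pi)$, and a minimizer of its average under $p$ has ratio at most $2+\varepsilon$. This minimizer maximizes $\sum_i\langle w(\sigma(i)),\mathbb E_p\,w(\pi(i))\rangle$. It therefore depends only on the projection of $p$ on the neutral span of the $kn$ functions $\pi\mapsto w_l(\pi(i))$.

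(b) For $n\ge9$, the irreducible representations of $\mathfrak S_n$ of dimension less than $n(n-3)/2$ are the trivial one, the standard one and their products with the sign [13]. So $W$ lies in the span of the functions $\mathbb 1\{\pi(i)=x\}$ and $\operatorname{sgn}(\pi)\mathbb 1\{\pi(i)=x\}$.

Let $l$ be the largest odd integer not exceeding $n$. For an even $\sigma$ fixing every $i>l$, let $p_\sigma$ be uniform on the $l$ cyclic shifts of the first $l$ positions of $\sigma$. All these votes are even, so all the $p_\sigma$ have the same projection on $W$.

Let $\rho$ be the common output. Choose an even $\sigma$ that orders $[\![l]\!]$ oppositely to $\rho$, up to at most one adjacent swap. Then
$$\mathcal R_{p_\sigma}(\sigma)=\frac1l\sum_{j<l}j(l-j)=\frac{l^2-1}6,\qquad\mathcal R_{p_\sigma}(\rho)\ge\binom l2-\frac{l^2-1}6-1.$$
The ratio is at least $2-\frac3{l+1}-\frac6{l^2-1}\ge2-\frac4n$. □

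## 4 Approximation of Kemeny's rule from Condorcet directions

Let $T_\sigma$ be the convex hull of the unit vectors $\pm\big(K(\pi)-K(\sigma)\big)/\big(2\sqrt{d(\sigma,\pi)}\big)$, for $\pi\ne\sigma$. The next lemma rests on the local entropy of Kendall's tau, which was studied in [12].

**Lemma 2.** *The Gaussian width of $T_\sigma$ is at most $C\sqrt n$.*

*Proof.* A Kendall ball $B(r)$ is in bijection with the inversion tables, that is, the integer vectors with $0\le x_i<i$ and $\sum x_i\le r$. Halving every entry and rounding down shows that $|B(2r)|\le2^n|B(r)|$. By a packing argument, for $0<s\le r$ the ball $B(r)$ is covered by at most $|B(3r/2)|/|B(s/2)|\le(6r/s)^n$ balls of radius $s$. Dudley's inequality and (1) give
$$\mathbb E\max_{d(\sigma,\pi)\le r}|\langle g,K(\pi)-K(\sigma)\rangle|\le C\int_0^{2\sqrt r}\sqrt{n\ln(24r/t^2)}\,dt\le C\sqrt{nr}.$$
So the generators with $r/2<d(\sigma,\pi)\le r$ have width at most $C\sqrt n$. There are $O(\ln n)$ such dyadic shells, and each maximum is a 1-Lipschitz function of $g$. Concentration concludes the proof. □

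We need a failure probability much smaller than $e^{-m}$. The following large-deviation form of the low $M^*$-estimate provides it. See [11] for estimates of this type.

**Lemma 3.** *Let $T$ be a compact symmetric convex subset of the unit ball, of Gaussian width at most $\omega$, where $\omega\ge1$. For $\varepsilon>0$,*
$$\mathbb P\big(\exists v\in T\cap\ker A:\ \|v\|\ge\varepsilon\big)\le\big(C\omega/(\varepsilon\sqrt m)\big)^m.$$

*Proof.* We may assume $m\ge\omega^2/\varepsilon^2$. By Sudakov's inequality, $T$ has an $\varepsilon/2$-net of size at most $e^{Cm}$. If $v\in T$ and $\|v\|\ge\varepsilon$, then $\langle v,u\rangle\ge\varepsilon/2$ for the direction $u$ of some point of the net.

Fix such a unit vector $u$, and let $\Pi$ be the projection on $u^\perp$. If moreover $Av=0$, then $Au\in(2/\varepsilon)A\Pi T$. The vector $Au$ is standard Gaussian and independent of $A\Pi$. So this event has probability at most $(2\pi)^{-m/2}(2/\varepsilon)^m\,\mathbb E\operatorname{vol}(A\Pi T)$.

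By Urysohn's inequality, $\operatorname{vol}(A\Pi T)\le(2\pi e/m)^{m/2}\mu(A)^m$, where $\mu(A)$ is the average of $\max_{v\in\Pi T}\langle Av,\theta\rangle$ over unit vectors $\theta\in\mathbb R^m$. We have $\mathbb E\mu\le\omega$. Also $\mu$ is $m^{-1/2}$-Lipschitz for the Frobenius norm, since the average of $\|\Delta^\top\theta\|$ is at most $\|\Delta\|_F/\sqrt m$. Hence $(\mathbb E\mu^m)^{1/m}\le\omega+C$. A union bound over the net finishes the proof. □

**Theorem 2.** *For $0<\varepsilon\le1$,*
$$\mathbb P\big(\alpha(W_m)>1+\varepsilon\big)\le n!\left(\frac{Cn}{\varepsilon^2m}\right)^{m/2}.$$

*Proof.* By lemmas 2 and 3, outside an event of the stated probability, every vector of every $T_\sigma\cap\ker A$ has norm less than $\varepsilon/12$. Fix such an $A$.

Given the projection of $p$, minimize $\mathcal R_q(\sigma)$ jointly over rankings $\sigma$ and profiles $q$ with that projection, and output $\sigma$. Then $\mathcal R_q(\sigma)=\mathcal R_q^*\le\mathcal R_p^*$.

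Let $\sigma^*$ be optimal for $p$. Put $r=\mathcal R_p(\sigma)$, which we may assume positive, $\Delta=r-\mathcal R_p^*$ and $v=M(p)-M(q)\in\ker A$. By (1) and the optimality of $\sigma$ for $q$,
$$\langle v,K(\sigma^*)-K(\sigma)\rangle\ge2\Delta.$$
The triangle inequality gives $d(\sigma,\sigma^*)\le2r$, so $\|v\|\ge\Delta/\sqrt{2r}$.

By Jensen's inequality, both $M(p)-K(\sigma)$ and $M(q)-K(\sigma)$ lie in $2\sqrt r\,T_\sigma$. Thus $v/(4\sqrt r)\in T_\sigma\cap\ker A$, and $\|v\|\le\varepsilon\sqrt r/3$. It follows that $\Delta\le\varepsilon r/2$, whence $r\le(1+\varepsilon)\mathcal R_p^*$. □

In particular, $O(n\ln n+n/\varepsilon^2)$ statistics give ratio $1+\varepsilon$. To show that the term $n/\varepsilon^2$ is necessary, we use a selection argument in the manner of Gluskin [7].

**Lemma 4.** *Let $\phi_1,\dots,\phi_N$ be seminorms on $\mathbb R^l$, with $N\le2l$ and $\mathbb E\phi_i(g)^2\le1$. Some $x$ satisfies $\|x\|_1\ge l/2$, $\|x\|_\infty\le10$ and $\phi_i(x)\le10$ for all $i$.*

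*Proof.* The upper bounds define at most $3l$ symmetric convex sets, each of Gaussian measure at least $0.99$. The Gaussian correlation inequality [14] says that the measure of their intersection is at least the product of their measures, hence at least $e^{-0.031l}$. By concentration, $\mathbb P(\|g\|_1<l/2)\le e^{-0.04l}$. □

**Theorem 3.** *There are constants $c,C>0$ such that, for $2n\ln n\le m\le cn^2$,*
$$1+c\sqrt{n/m}\ \le\inf_{W\subset\mathcal K_n,\ \dim W\le m}\alpha(W)\ \le\ 1+C\sqrt{n/m}.$$

*Proof.* For the upper bound, apply theorem 2 with $m-n+1\ge n\ln n$ random directions.

For the lower bound, the projection on $W$ is a function of $GM(p)$ for some matrix $G$ with $m$ rows. Take disjoint sets $I,J$ of size $N=\lfloor n/2\rfloor$, restrict $G$ to $\mathbb R^{I\times J}$, and put $k=m/N$. Let $G_i$ consist of the columns indexed by $\{i\}\times J$.

We first equalize leverage, adapting [3]. For $\lambda\in[0,1]^I$ and $\tau>0$, set
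$$\ell_i^\tau(\lambda)=\lambda_i^2\operatorname{tr}\Big[G_i^\top\Big(\tau\,\mathrm{Id}+\sum_j\lambda_j^2G_jG_j^\top\Big)^{-1}G_i\Big].$$
These numbers sum to at most $m$, and $\ell_i^\tau$ is nonincreasing in $\tau$ and in $\lambda_j$ for $j\ne i$. Maximize $\sum_i\lambda_i$ subject to $\ell_i^\tau\le2k$ for all $i$. At a maximizer, $\lambda_i<1$ forces $\ell_i^\tau=2k$, so at least $N/2$ weights equal 1.

Let $\tau\to0$ along a subsequence of convergent maximizers. The limit $\lambda$ equals 1 on a set $S$ with $|S|\ge N/2$. By monotonicity in $\tau$, it satisfies $\ell_i^\tau(\lambda)\le2k$ for all $\tau>0$. Let $D$ multiply row $i$ of a matrix by $\lambda_i$, and let $P$ be the orthogonal projection on the row space of $GD$. The $i$-th diagonal block of $P$ has trace $\lim_{\tau\to0}\ell_i^\tau(\lambda)\le2k$.

For $x$ supported on $S$ and $y\in\mathbb R^J$, put $u(x,y)=DP(xy^\top)$. Then $Gu=G(xy^\top)$. For independent standard Gaussian $x\in\mathbb R^S$ and $y\in\mathbb R^J$, each row satisfies $\mathbb E\|u_i\|^2\le2k$. Apply lemma 4 first to the seminorms $y\mapsto(\mathbb E_x\|u_i(x,y)\|^2/2k)^{1/2}$. With $y$ so chosen, apply it to $x\mapsto\|u_i(x,y)\|/\sqrt{200k}$. We obtain
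$$\|x\|_\infty,\|y\|_\infty\le10,\qquad\|x\|_1\|y\|_1\ge N^2/8,\qquad\max_i\|u_i\|\le142\sqrt k.$$

The matrix $v=xy^\top-u$ lies in $\ker G$. By lemma 1, $v'=v/(C\sqrt k)\in\mathcal P$ and
$$\psi(v)\ge\tfrac14\operatorname{sign}(x)^\top v\operatorname{sign}(y)\ge\tfrac14\big(N^2/8-142\sqrt k\,N^{3/2}\big)\ge N^2/64,$$
provided $m/n^2$ is small enough.

Profiles with margins $v'$ and $-v'$ receive the same output. By (1), this output costs at least $\frac12\binom n2$ for one of them, while both have optimal cost $\frac12\big(\binom n2-\psi(v')\big)$. Hence $\alpha(W)\ge1+\psi(v')/\binom n2\ge1+c/\sqrt k$. □

## 5 The threshold for random Condorcet directions

We start from two profiles that the Borda space cannot tell apart. Fix $h\ge5$ and take the $b=h^3$ candidates $(k,a)\in[\![h^2]\!]\times[\![h]\!]$. Call the row $k$, and its members, *inner* if $h<k\le h^2-h$.

Let $\rho_1$ and $\rho_2$ sort the candidates lexicographically by $(k,a)$ and by $(k-a,a)$ respectively. The profile $p_0$ gives them weights $1-1/h$ and $1/h$. The profile $q_0$ is obtained from $p_0$ by exchanging the names $(k,a)$ and $(k,h+1-a)$ in every inner row. Put
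$$Z=M(p_0)-M(q_0),\qquad\Lambda=\sum_e\Big(1-\tfrac12|M(p_0)_e+M(q_0)_e|\Big).$$
The term of $\Lambda$ indexed by a pair $e$ is the smaller of the weights that $p_0+q_0$ gives to the two orders of $e$.

**Lemma 5.** *The matrix $Z$ is a circulation, $|Z_e|\ge1$ for every pair $e$ within an inner row, and*
$$\Lambda\ge\beta_h\big(\mathcal R_{p_0}^*+\mathcal R_{q_0}^*\big),\qquad\text{where }\ \beta_h=1+\frac{3(h-4)}{2(h+1)}.$$

*Proof.* We have $\rho_1(k,a)=hk+a-h$. On inner rows, $\rho_2(k,a)=\sum_{a'}(k+a'-a-1)+a$. So $(h-1)\rho_1+\rho_2$ does not depend on $a$ there. The two profiles thus have the same Borda scores, which means that $Z$ is a circulation. Within an inner row, $|Z_e|=2(1-2/h)\ge1$.

The rankings $\rho_1,\rho_2$ disagree on $(k,a),(k',a')$, with $a<a'$, exactly when $0\le k'-k<a'-a$. They agree within columns. Hence $Q=d(\rho_1,\rho_2)\le h^3(h^2-1)/6$, and both optimal costs are at most $Q/h$.

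Each pair within an inner row contributes 1 to $\Lambda$. On a pair from different rows, the two heavy votes agree, so the pair contributes the weight of the light votes opposing them. Therefore
$$\Lambda\ge(h^2-2h)\binom h2+\frac2h\Big(Q-h^2\binom h2\Big)=\frac{2Q}h+(h^2-4h)\binom h2\ge\beta_h\frac{2Q}h.\qquad□$$

In the rest of this section, $0<\delta<1$ is fixed and $m=\lfloor(2-\delta)n\ln n/\ln\ln n\rfloor$. We fix $h\ge20/\delta$ and put $\gamma=2/h$. Constants may depend on $h$, and $n\to\infty$.

Let $w=4\lceil\ln^2n\rceil$, $s=bw$ and $t=\lfloor n/s\rfloor$. A ranking $\sigma$ cuts the candidates into $t$ consecutive *blocks* of size $s$, with fewer than $s$ left over. It cuts each block into $b$ consecutive *classes* of size $w$, which we name after the candidates of lemma 5.

Define $z_\sigma\in\mathcal Z$ by giving two members of the same block the entry of $Z$ indexed by their classes, and giving all other pairs the entry 0. Its norm $\zeta$ does not depend on $\sigma$, and $cns\le\zeta^2\le2ns$.

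The next proposition finds an arrangement that $A$ almost annihilates. It uses the second moment method, as in the balancing of Gaussian vectors [17].

**Proposition 1.** *With probability tending to 1, some $\sigma$ satisfies $\|Az_\sigma\|=o(n\sqrt s)$.*

*Proof.* Put $\eta^2=(\ln n)^{-1-\gamma}$ and $Y_\sigma=\exp\big(-\|Az_\sigma\|^2/(2\eta^2\zeta^2)\big)$. With $\varrho=\langle z_\sigma,z_{\sigma'}\rangle/\zeta^2$, Gaussian integration gives
$$\mathbb EY_\sigma=(1+\eta^{-2})^{-m/2},\qquad\Gamma:=\frac{\mathbb EY_\sigma Y_{\sigma'}}{(\mathbb EY_\sigma)^2}=\Big(1-\frac{\varrho^2}{(1+\eta^2)^2}\Big)^{-m/2}.$$
Fix $\sigma$ and draw $\sigma'$ uniformly. We show that the mean of $\Gamma$ is $1+o(1)$.

Say that two candidates lie in the same *cell* if they share a block under both $\sigma$ and $\sigma'$. Leftover candidates form singleton cells. Let $X$ count the candidates that are not the smallest in their cell.

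*The tail of $X$.* If $X\ge x$, there are $x$ candidates each having a smaller partner in its cell. There are at most $\binom nxs^x$ ways to choose these candidates and partners within the blocks of $\sigma$. Each choice is a forest with $x$ edges and $v\le2x$ vertices. Reveal the positions under $\sigma'$ of its roots, and then those of its other vertices in increasing order. All its edges stay within blocks with probability at most $s^x/\prod_{j=1}^x(n-v+j)$. The product is at least $\max\big(x!,(n-2x)_+^x\big)\ge(n/11)^x$. Hence
$$\mathbb P(X\ge x)\le(30s^2/x)^x.\tag{3}$$

*The correlation.* At most $sX$ pairs lie within cells, so $|\varrho|\le CX/n$.

Suppose now that $X\le(1-3\gamma)n$, so that there are at least $3\gamma n$ cells. At most $2n/w$ cells have $w/2$ members or more. At most $\gamma n+s$ candidates are outside the inner classes of $\sigma$. So for large $n$, at least $\gamma n$ candidates lie in an inner class and in a cell of size less than $w/2$. By lemma 5, each of them belongs to at least $w/2$ pairs on which $|z_\sigma|\ge1$ and $z_{\sigma'}=0$. Thus a fraction at least $\gamma/(8b)$ of the squared norm of $z_\sigma$ lies outside the support of $z_{\sigma'}$, and $\varrho^2\le1-\gamma/(8b)$. Consequently
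$$\Gamma\le\exp(CmX^2/n^2)\qquad\text{whenever }X\le(1-3\gamma)n.$$

*Summation.* For $X\le n^{1/3}$, this bound is $1+o(1)$. By (3), the range $n^{1/3}<X\le(1-3\gamma)n$ contributes at most
$$\sum_{x>n^{1/3}}\big(30s^2n^{-1/3}e^{Cm/n}\big)^x=o(1),$$
because $m/n=o(\ln n)$. In the remaining range we use $\Gamma\le(2/\eta^2)^{m/2}$. By (3), that range contributes at most
$$\exp\Big(\big[(1+\gamma)(1-\delta/2)-(1-3\gamma)+o(1)\big]\,n\ln n\Big)=o(1),$$
since $\gamma\le\delta/10$.

By Chebyshev's inequality, with probability tending to 1 the average of the $Y_\sigma$ is at least half its expectation. Then some $\sigma$ has
$$\|Az_\sigma\|^2/\zeta^2\le\eta^2\big(m\ln(1+\eta^{-2})+2\big)=O\big(n(\ln n)^{-\gamma}\big).\qquad□$$

The remaining error can be cancelled exactly inside the blocks. Cut each block into its first and second halves.

**Proposition 2.** *With probability tending to 1, the following holds for all $\sigma$ and all $y\in\mathbb R^m$. There is a circulation $u$ with $Au=y$ and $\|u\|_\infty\le32\|y\|/(ns)$, supported on pairs that join the two halves of a block of $\sigma$.*

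*Proof.* Fix $\sigma$ and divide each half-block into consecutive couples. Couples $\{i,i'\}$ and $\{j,j'\}$ from the two halves of a block give a circulation $(e_i-e_{i'})(e_j-e_{j'})^\top$. This yields $H=ts^2/16\ge ns/32$ circulations $\xi_1,\dots,\xi_H$ with disjoint supports. The vectors $g_l=A\xi_l/2$ are therefore independent and standard Gaussian.

Let $\Phi=\min_{\|\theta\|=1}\sum_l|\langle g_l,\theta\rangle|$. Symmetrization and contraction give $\mathbb E\Phi\ge\sqrt{2/\pi}\,H-4\sqrt{mH}$, and $m=o(H)$. Since $\Phi$ is $\sqrt H$-Lipschitz, $\Phi\ge H/2$ except with probability $e^{-cH}=o(1/n!)$. So this inequality holds for all $\sigma$ at once with probability tending to 1. By separation, $\{\sum_lx_lA\xi_l:\|x\|_\infty\le1\}$ then contains the ball of radius $H$. □

**Theorem 4.** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. As $n\to\infty$, with probability tending to 1,*

*(a) $\alpha(W_m)\le1+\varepsilon$ if $m\ge(2+\delta)\,n\ln n/\ln\ln n$;*

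*(b) $\alpha(W_m)\ge5/2-\varepsilon$ if $m\le(2-\delta)\,n\ln n/\ln\ln n$.*

*Proof.* Adding directions cannot increase $\alpha$, so we may take $m$ at the boundary of each range.

(a) We have $\frac m2\ln\frac{\varepsilon^2m}{Cn}=(1+\delta/2-o(1))\,n\ln n$, so the bound of theorem 2 tends to 0.

(b) Choose $h$ large enough that also $\beta_h>5/2-\varepsilon$. Take $\sigma$ from proposition 1, and take $u$ from proposition 2 with $Au=Az_\sigma$. Then $\|u\|_\infty=o(s^{-1/2})$, so the rows of $u$ have norm $o(1)$. By lemma 1, there is $\theta=o(1)$ such that, on each block, $u/\theta$ is the margin matrix of a profile on that block.

We define four profiles, all of which keep the blocks and the leftover candidates in the order of $\sigma$.

- In $p$ and $q$, the classes of each block are ordered according to $p_0$ and $q_0$ respectively. Each class stays contiguous and keeps its internal order.
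- In $\nu$, each block is ordered so as to have margins $u/\theta$.
- In $\nu'$, each block is shuffled uniformly.

Put $p'=(p+\theta\nu')/(1+\theta)$ and $q'=(q+\theta\nu)/(1+\theta)$. Then
$$M(p')-M(q')=\frac{z_\sigma-u}{1+\theta}\in\mathcal Z\cap\ker A.$$
By (2), any rule that depends only on the projection on $W_m$ gives $p'$ and $q'$ the same output $\pi$.

Counting only the pairs from distinct classes of a common block,
$$(1+\theta)\big(\mathcal R_{p'}(\pi)+\mathcal R_{q'}(\pi)\big)\ge tw^2\Lambda.$$
On the other hand, using a consensus of $p_0$, respectively $q_0$, in every block gives
$$(1+\theta)\big(\mathcal R_{p'}^*+\mathcal R_{q'}^*\big)\le tw^2\big(\mathcal R_{p_0}^*+\mathcal R_{q_0}^*\big)+\theta ts^2.$$
Since $s=bw$ with $b$ fixed, lemma 5 shows that $\pi$ has ratio at least $\beta_h-o(1)$ on one of the two profiles. □

**Remark 1.** By theorem 1(a), a fixed number of positional scores per candidate gives ratio $2.1$. For large $n$, these $O(n)$ statistics outperform the Borda space enlarged by $n\ln n/\ln\ln n$ random Condorcet directions. Yet their components outside $\mathcal K_n$ have no influence on Kemeny's rule itself.

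## 6 Conclusion

A near-optimal Kemeny consensus can be recovered from the Borda space and $(2+o(1))\,n\ln n/\ln\ln n$ random Condorcet directions, and the constant 2 is exact for random directions. For $2n\ln n\le m\le cn^2$, no choice of $m$ pairwise statistics improves on the order $\sqrt{n/m}$ of the excess ratio. Neutral spaces cannot reach a fixed ratio below 2 without quadratic dimension. We have not determined whether a specially designed, non-neutral space of dimension $O_\varepsilon(n)$ can achieve a fixed ratio $1+\varepsilon$.

## References

[1] N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 29, 2002.

[2] A. Chakrabarti, P. Ghosh, A. McGregor, and S. Vorotnikova. Vertex ordering problems in directed graph streams. *SODA*, 2020. arXiv:2105.08215.

[3] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

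[4] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.

[5] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39, 1977.

[6] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. *WWW*, 2001.

[7] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

[8] L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. *SODA*, 2011. arXiv:0907.5477.

[9] J.-P. Kahane. Hélices et quasi-hélices. In *Mathematical Analysis and Applications, Part B*. Academic Press, 1981.

[10] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

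[11] A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Diameters of sections and coverings of convex bodies. *Journal of Functional Analysis*, 231, 2006.

[12] C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018. arXiv:1710.10388.

[13] R. Rasala. On the minimal degrees of characters of $S_n$. *Journal of Algebra*, 45, 1977.

[14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

[15] D. G. Saari. Mathematical structure of voting paradoxes. *Economic Theory*, 15, 2000.

[16] E. Sibony. Borda count approximation of Kemeny's rule and pairwise voting inconsistencies. 2014.

[17] P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
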